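\documentclass[10pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Exact Convergence Rates and the Optimal Gegenbauer Index for Fourier--Gegenbauer Pseudospectral Approximations of Periodic Fractional Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fourier--Gegenbauer pseudospectral (FGPS) method evaluates periodic fractional derivatives of order $\alpha$ by an $n$-point interpolatory quadrature at the zeros of a Gegenbauer polynomial of index $\lambda$. This quadrature has been reported to converge exponentially. We determine its rate as $n\to\infty$, in exact arithmetic, for every non-integer $\alpha>0$ and every $\lambda>-1/2$. Let $p=1/(\lceil\alpha\rceil-\alpha)$, and fix the memory length and a Fourier grid of at least six points. If $p$ is an integer, the error is $\exp(-(\sigma/p)n\log n+O(n))$, where $\sigma=2$ for $\lambda=1/2$ and $\sigma=1$ otherwise. If $p$ is not an integer, the convergence is algebraic, of exact order $2p+2$ for every fixed index but one. The exceptional index lies in $(1/6,1/2)$ and gives order $2p+4$. An index that depends on $n$ raises the order to $4p+2$, or to $6p+2$ when $2p$ is an integer, and no choice of indices from a compact subset of $(-1/2,\infty)$ does better. The error expansion behind the algebraic rates is uniform in the grid size and the memory length under an explicit resolution condition, which is sharp to within $O(n^{1/3}\log^2n)$ nodes. An exactly solvable periodic fractional optimal control problem inherits these rates.
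\end{abstract}
\end{frontmatter}

\section{Introduction}
Fractional derivatives (FDs) with a fixed lower terminal do not preserve periodicity \cite{Tav}, while FDs with a sliding memory of fixed length $L$ do \cite{Bou}. Elgindy \cite{E1} used the latter to formulate periodic fractional optimal control problems (PFOCPs) and introduced the Fourier--Gegenbauer pseudospectral (FGPS) method to solve them. The method interpolates the state at $N$ equally spaced points and removes the singular kernel by a substitution with exponent $p=1/(\lceil\alpha\rceil-\alpha)$. It then applies an interpolatory rule with $n=N_G+1$ Gegenbauer nodes of index $\lambda$. This last step is the FGPS quadrature (FGPSQ).

The main theorem of \cite{E1}, Theorem 5.2 there, bounds the FGPSQ error for $0<\alpha<1$ and $L>1-\alpha$, and exponential convergence is inferred from the factor $N_G^{-N_G}$ in the bound. The same conclusion appears for higher orders in \cite{E2} and is used for fractional partial differential equations in \cite{E3}. However, the bound also contains $(NLp/\zeta)^{N_G+1}$, with an unknown $\zeta\in(0,1)$ that depends on $N_G$, and a sum that grows factorially unless $p$ is an integer. It therefore does not establish a rate. The later works \cite{E4,E5} apply the same substitution and quadrature to non-periodic operators and favor the Chebyshev index $\lambda=0$ for large $n$.

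The obstacle is the endpoint singularity $y^p$ that the substitution leaves in the integrand. For a fixed integrand with such a singularity, the exponent $2p+2$ is classical, and we do not claim it as new; cf.\ \cite{Rab} for Gaussian rules and \cite{Kutz,CMM} for related bounds on interpolatory rules. Error expansions are due to Verlinden \cite{Ver} and Sidi \cite{Sidi1} for the Gauss--Legendre rule, and to Wang \cite{Wang} for the Clenshaw--Curtis rule. Sidi \cite{Sidi2} improves the Gauss--Legendre order by tuning a change of variables, and Elgindy and Smith-Miles \cite{ES} proposed optimizing the Gegenbauer index for smooth integrands. As far as we know, these results neither give the leading error constant as a function of $\lambda$ nor allow the frequency of the integrand to grow with $n$. Both are needed for the FGPSQ, whose integrands oscillate with frequencies up to $\pi NL/T$, where $T$ is the period.

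This paper replaces the bound of \cite{E1} by two-sided estimates. They hold in exact arithmetic, for large $n$ and for all non-integer $\alpha>0$, with no lower bound on $L$. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We expand the FGPSQ error matrix for every $\lambda>-1/2$, uniformly in $N$, $L$ and $T$ under an explicit resolution condition (Theorem \ref{thm:main}). For non-integer $p$ the convergence is algebraic, so the exponential rate asserted in \cite{E1,E2} does not hold.
\item We show that the resolution condition is sharp to within $O(n^{1/3}\log^2n)$ nodes (Theorem \ref{thm:sharp}). For integer $p$ and fixed $N$, $L$, $T$, we find the exact super-exponential rate (Theorem \ref{thm:int}).
\item For non-integer $p$, we prove that the leading error constant vanishes at exactly one index, which is neither the Chebyshev nor the Legendre index (Theorem \ref{thm:zero}). For fixed $N$, $L$, $T$, this index raises the order from $2p+2$ to $2p+4$. Letting the index depend on $n$ raises the order to $4p+2$, or to $6p+2$ if $2p$ is an integer. For $N\ge6$, this is optimal among indices in any compact subset of $(-1/2,\infty)$ (Theorem \ref{thm:opt}).
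\end{enumerate}
We use the contour integral form of the remainder, as in Donaldson and Elliott \cite{DE}. The step that makes all indices tractable is a first-order differential equation for the numerator of the derivative of the error kernel.

Section \ref{sec:PN} fixes the notation, and Section \ref{sec:PS} states the problem. Section \ref{sec:K} studies the error kernel. Section \ref{sec:ECA} contains the error and convergence analysis, and Section \ref{sec:opt} treats the optimal index. Section \ref{sec:ex} applies the results to a PFOCP. Conclusions and open questions follow in Sections \ref{sec:C} and \ref{sec:FW}.

\section{Preliminaries and Notations}\label{sec:PN}
\noindent\textbf{Parameters.} Throughout, $\alpha>0$ is not an integer, $L,T>0$, $N\ge4$ is even, $n=N_G+1\ge2$ and $\lambda>-1/2$. We put
\begin{gather*}
m=\lceil\alpha\rceil,\qquad p=\frac1{m-\alpha}>1,\qquad \omega_k=\frac{2\pi k}{T},\qquad \Omega=\omega_{N/2},\qquad M_p=\sqrt{\frac p2}\Bigl(1-\frac1{2p}\Bigr)^{p-1/2},\\
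\nu=\lambda-\tfrac12,\qquad b=\lambda+\tfrac12,\qquad \rho=n+\lambda,\qquad \mu=n(n+2\lambda),\qquad e_n=1+(-1)^n.
\end{gather*}
We set $\sigma=2$ if $\lambda=1/2$ and $\sigma=1$ otherwise.

\medskip\noindent\textbf{Constants and Norms.} $\Lambda$ is a compact subset of $(-1/2,\infty)$. The positive constants $c$, $C$ and those implied by $O$ and $\asymp$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$, $\Lambda$ and the fixed exponents in the statement at hand. The same applies to the phrase ``for large $n$.'' The spectral norm is $\|\cdot\|$; it bounds every entry of a matrix.

\medskip\noindent\textbf{Quadrature Notations.} The shifted Gegenbauer polynomial $G(y)={}_2F_1(-n,n+2\lambda;b;y)$ satisfies $G(0)=1$, $G(1-y)=(-1)^nG(y)$ and
\begin{equation}\label{eq:ode}
(\mathcal L+\mu)G=0,\qquad \mathcal L=P\frac{d^2}{dy^2}+bP'\frac d{dy},\qquad P(y)=y(1-y).
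\end{equation}
Let $y_1,\dots,y_n\in(0,1)$ be its zeros, and let $w_j$ be the interpolatory weights for $\int_0^1dy$. The rule is exact for degrees below $\sigma n$. We write
\[
R_n[f]=\int_0^1f(y)\,dy-\sum_{j=1}^nw_jf(y_j),\qquad \epsilon_n(q)=R_n[y^q],\qquad \RR_n(\kappa)=R_n\bigl[e^{-\ii\kappa y^p}\bigr].
\]

\noindent\textbf{Complex Notations.} We write $z=\sin^2(\theta/2)$, where $\theta=\phi+\ii\tau$ and $0\le\phi\le\pi$. Powers take their principal values. The points with a given $|\tau|>0$ form a positively oriented ellipse $\mathcal E_{|\tau|}$ with foci $0$ and $1$. Its distance from $[0,1]$ is $\sinh^2(\tau/2)$. For $x\ge0$, we define $\tau(x)\ge0$ by $x=\sinh^2(\tau(x)/2)$.

\medskip\noindent\textbf{Special Functions.} With $a_j=1/(j!\,(b)_j)$, where $(b)_j$ is the rising factorial, let
\begin{gather}
A(\xi)=\sum_{j\ge0}a_j\xi^j,\qquad B(\xi)=\sum_{j\ge1}\frac{a_j\xi^j}{j+\nu},\nonumber\\
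\Psi(\lambda,q)=\int_0^\infty\xi^q\,\frac{1+\nu B(\xi)}{A(\xi)^2}\,d\xi,\qquad \Theta(\lambda,q)=-\frac{\sin\pi q}{\pi(q+1)}\Psi(\lambda,q).\label{eq:Psi}
\end{gather}
Comparing coefficients gives $\xi A''+bA'=A$ and, for $\xi\ge0$ and $k\ge1$,
\begin{equation}\label{eq:A}
B\le A/b,\qquad A^{(k)}\le A/(b)_k,\qquad A\ge\cosh\sqrt{\xi/(1+b)}.
\end{equation}
Hence $\Psi$ is finite for $q>0$ and smooth in both arguments, and $\sum_jj^ka_j\xi^j\le C\xi(1+\xi)^{k-1}A$.

\medskip\noindent\textbf{Monotonicity Rules.} By Chebyshev's inequality, two nondecreasing functions have nonnegative covariance under any probability measure. One consequence is the \emph{ratio rule} \cite{BK}: if $u_j>0$ and $v_j/u_j$ is monotone, then the ratio of the entire functions $\sum v_j\xi^j$ and $\sum u_j\xi^j$ is monotone in the same direction for $\xi>0$.

\section{Problem Statement}\label{sec:PS}
The FD with sliding memory and its reduced form \cite{Bou,E1,E2} are
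\[
D_L^\alpha f(t)=\frac1{\Gamma(m-\alpha)}\int_{t-L}^t(t-s)^{m-\alpha-1}f^{(m)}(s)\,ds=\beta\int_0^1f^{(m)}(t-Ly^p)\,dy,\qquad \beta=\frac{L^{m-\alpha}}{\Gamma(m-\alpha+1)}.
\]
Let $t_j=jT/N$ and $\mathcal F_j(t)=N^{-1}\sum_{k=-N/2}^{N/2-1}\cos\omega_k(t-t_j)$ for $0\le j<N$. The FGPS approximation $D_{N,n}^\alpha f$ replaces the $T$-periodic function $f$ by $\sum_jf(t_j)\mathcal F_j$, and the last integral by the quadrature. The quantities bounded in \cite[Theorem 5.2]{E1} and \cite[Theorem 5.2]{E2} are, at the mesh points, the entries of
\[
\EE=\Bigl(R_n\bigl[\mathcal F_j^{(m)}(t_l-Ly^p)\bigr]\Bigr)_{0\le l,j<N}.
\]
Our aim is to find the size of $\EE$ and the indices that minimize its order of magnitude.

The matrix $\EE$ and the Fourier differentiation matrices $\DD^{(r)}=(\mathcal F_j^{(r)}(t_l))_{l,j}$ are circulant. They therefore share the orthogonal eigenvectors $(e^{\ii\omega_kt_j})_j$. For $|k|<N/2$, the interpolant of this vector is $e^{\ii\omega_kt}$, so the respective eigenvalues are
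\begin{equation}\label{eq:eig}
(\ii\omega_k)^m\RR_n(L\omega_k)\qquad\text{and}\qquad(\ii\omega_k)^r.
\end{equation}
For $k=N/2$ the interpolant is $\cos\Omega t$, and the eigenvalues are the real parts of these expressions. In particular, $(\Omega/2)^r\le\|\DD^{(r)}\|\le\Omega^r$.

\section{The Error Kernel of the FGPSQ}\label{sec:K}
For $z\notin[0,1]$, let $K(z)=R_n[(z-y)^{-1}]$. The rule integrates $(G(z)^\sigma-G(y)^\sigma)/(z-y)$ exactly, so
\begin{equation}\label{eq:KG}
K(z)=\frac1{G(z)^\sigma}\int_0^1\frac{G(y)^\sigma}{z-y}\,dy.
\end{equation}
Suppose that $f$ is analytic off $(-\infty,0]$ and extends continuously to the origin and to the upper and lower sides of this cut, with boundary values $f_\pm$. Applying $R_n$ to Cauchy's formula on the slit ellipse gives
\begin{equation}\label{eq:contour}
R_n[f]=\frac1{2\pi\ii}\int_{\mathcal E_\tau}f(z)K(z)\,dz+\frac1{2\pi\ii}\int_0^{\sinh^2(\tau/2)}(f_+-f_-)(-x)\,K(-x)\,dx.
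\end{equation}
The next theorem describes $K$ on the cut without oscillatory integrals. For $\lambda=1/2$ it reduces to the Wronskian relation for Legendre functions.

\begin{thm}\label{thm:W}
We have $K'=W/(PG^2)$, where $W$ is a polynomial of degree at most $n$ with $W(0)=W(1)=1$ and
\begin{equation}\label{eq:W}
PW'+\nu P'W=\nu(1-e_nz)G.
\end{equation}
For $x\ge0$, put $g(x)=G(-x)$ and $H(x)=W(-x)/((1+x)g(x)^2)$. Then
\begin{equation}\label{eq:Wint}
W(-x)=1+\frac{\nu}{(1+x)^\nu}\int_0^1s^{\nu-1}(1+xs)^{\nu-1}\bigl[(1+e_nxs)g(xs)-1-2xs\bigr]ds.
\end{equation}
Moreover, for $x>0$ and $0<q<n$,
\begin{equation}\label{eq:exact}
K(-x)=-\int_x^\infty H(s)\frac{ds}s,\qquad \epsilon_n(q)=-\frac{\sin\pi q}{\pi(q+1)}\int_0^\infty x^qH(x)\,dx.
\end{equation}
\end{thm}
\begin{proof}
Since $K'=1/P+\sum_jw_j(z-y_j)^{-2}$, the function $W=PG^2K'$ is a polynomial with $W(0)=W(1)=1$. Exactness gives $K=O(z^{-n-1})$ at infinity, so $\deg W\le n$.

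The residue of $K'$ at each $y_j$ is zero, which means that $(W/P)'=(W/P)G''/G'$ there. By \eqref{eq:ode}, $G''/G'=-bP'/P$ at $y_j$. Hence $PW'+\nu P'W$ vanishes at every node. Its degree is at most $n+1$, so it equals $G$ times a linear function. Its values at $0$ and $1$ are $\nu$ and $-\nu$, and \eqref{eq:W} follows.

On the negative axis, \eqref{eq:W} reads
\[
\frac d{dx}\Bigl[(x(1+x))^\nu\bigl(W(-x)-1\bigr)\Bigr]=\nu(x(1+x))^{\nu-1}\bigl[(1+e_nx)g(x)-1-2x\bigr].
\]
The bracket on the left is $O(x^b)$ at $0$, so integration gives \eqref{eq:Wint}. The first formula in \eqref{eq:exact} follows from $\frac d{dx}K(-x)=H(x)/x$. Finally, take $f=z^q$ in \eqref{eq:contour} and let $\tau\to\infty$. This gives $\epsilon_n(q)=\pi^{-1}\sin(\pi q)\int_0^\infty x^qK(-x)\,dx$, and Fubini's theorem gives the second formula.
\end{proof}

The following lemma collects the bounds that we need.

\begin{lem}\label{lem:b}
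For large $n$ and $\lambda\in\Lambda$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $|\tau|\ge1/n$, then $n^{-C}\le|G(z)|e^{-n|\tau|}\le n^C$ and $|K(z)|\le n^Ce^{-\sigma n|\tau|}$.
\item $|H(x)|\le Ce^{-n\tau(x)/2}$ for $x\ge0$.
\item For $|z|\ge2$, $G(z)=\Gamma_n(1+O(1/|z|))\cos n\theta$, where $\Gamma_n$ is independent of $z$ and $n^{-C}\le|\Gamma_n|\le n^C$.
\item Fix $\lambda\ne1/2$ and put $F(z)=\nu(1-e_nz)/P(z)$. Then $KG=\mu^{-1}F(1+O(n^{-2}))$ uniformly for $|z|\ge2$. The same holds at those points of a fixed compact subset of $\mathbb C\setminus\{0,\frac12,1\}$ whose distance from $[0,1]$ is at least a fixed multiple of $n^{-1/3}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $y_j=\sin^2(\theta_j/2)$ with $\theta_1<\dots<\theta_n$. For $0\le\lambda\le1$ we have $\frac{2j-1}{2n+1}\pi\le\theta_j\le\frac{2j}{2n+1}\pi$ \cite[Theorem 6.21.2]{Sz}. Differentiation maps the Gegenbauer polynomial of degree $n+1$ and index $\lambda$ to a multiple of the one of degree $n$ and index $\lambda+1$, and their zeros interlace. Thus, for all $\lambda\in\Lambda$, the counting function of the $y_j$ differs by at most $C$ from that of the Chebyshev nodes $\hat y_j$. Also $\sum_j1/y_j=-G'(0)=\mu/b$, so both sets of nodes lie in $(y_*,1)$ with $y_*=c/n^2$. Integration by parts gives
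\begin{equation}\label{eq:disc}
\Bigl|\sum_j\varphi(y_j)-\sum_j\varphi(\hat y_j)\Bigr|\le C\int_{y_*}^1|\varphi'(y)|\,dy\qquad\text{for }\varphi\in C^1[y_*,1].
\end{equation}
Note that $G(z)=\prod_j(1-z/y_j)$ and $\cos n\theta=\prod_j(1-z/\hat y_j)$.

(a) Take $\varphi=\log|1-z/y|$. Its variation is at most $\log(1/y_*)+2\log(1+\sinh^{-2}(\tau/2))\le C\log n$, and $|\cos n\theta|\asymp e^{n|\tau|}$. This proves the bounds on $G$. The maximum principle inside $\mathcal E_{1/n}$ gives $|G|\le n^C$ on $[0,1]$, and \eqref{eq:KG} then gives the bound on $K$.

(b) Take $\varphi=\log(1+x/y)$, whose variation is at most $\log(1+x/y_*)$. This gives $g(x)\ge(1+Cn^2x)^{-C}\cosh n\tau(x)$. The polynomial $g$ has positive coefficients and $g(0)=1$, so $g(xs)-1\le s(g(x)-1)$ for $0\le s\le1$. The bracket in \eqref{eq:Wint} is therefore at most $s(1+2x)g(x)$ in modulus, and $|W(-x)|\le C(1+x)^Cg(x)$. Consequently $|H(x)|\le C(1+n^2x)^Ce^{-n\tau(x)}$. Since $1+n^2x\le(1+n^2\tau(x)^2)e^{\tau(x)}$, part (b) follows.

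(c) Apply \eqref{eq:disc} to $\varphi=\log(1-y/z)$ and to $\varphi=\log y$, with $\Gamma_n=\prod_j\hat y_j/y_j$.

(d) Put $U=KG=\int_0^1G(y)(z-y)^{-1}dy$. Then $U'G-UG'=W/P$. By \eqref{eq:ode} and \eqref{eq:W},
\[
G\,(\mathcal L+\mu)U=P(W/P)'+bP'W/P=FG.
\]
Iterating this identity gives, for every integer $s\ge1$,
\[
U=\sum_{k<s}(-1)^k\mu^{-k-1}\mathcal L^kF+(-\mu)^{-s}\mathcal L^sU.
\]
At the stated points of the compact set, the integral for $U$ gives $|\mathcal L^sU|\le C_sn^{C+2s/3}$, with $C$ independent of $s$. A large fixed $s$ yields $U=\mu^{-1}F+O(n^{-4})$, and $|F|\ge c$ there. In particular, the claim holds on $|z|=2$. The function $U/F$ is analytic for $|z|\ge2$ and at infinity, because $\int_0^1G=0$ for odd $n$. The maximum principle completes the proof.
\end{proof}

We can now expand the error on a single power. For $\lambda=1/2$, an expansion in powers of $\rho^{-2}$ is known from \cite{Ver,Sidi1}.

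\begin{thm}\label{thm:pow}
Fix $q>0$. Uniformly for $\lambda\in\Lambda$,
\begin{equation}\label{eq:pow}
\epsilon_n(q)=-\frac{\sin\pi q}{\pi(q+1)}\,\rho^{-2q-2}\Bigl[\Psi(\lambda,q)+\frac{\Psi_1+(-1)^n\Psi_2}{\rho^2}+O(n^{-4})\Bigr].
\end{equation}
Here $\Psi_1$ is independent of $n$ and bounded on $\Lambda$, and $\Psi_2=\nu(q+1)\int_0^\infty\xi^qA(\xi)^{-1}d\xi$.
\end{thm}
\begin{proof}
Put $h=\rho^{-2}$. Since $(n-k)(n+2\lambda+k)=\rho^2-(k+\lambda)^2$, the hypergeometric series gives
\[
g(h\xi)=\sum_{j\ge0}a_j\xi^j\prod_{k<j}\bigl(1-h(k+\lambda)^2\bigr).
\]
Let $s_j=\sum_{k<j}(k+\lambda)^2\le Cj^3$. The product differs from $1-hs_j$ by at most $h^2s_j^2$. Indeed, for $j\le n$ all its factors lie in $(0,1]$, while for $j>n$ it is zero and $hs_j\ge1$. Hence
\begin{equation}\label{eq:gexp}
g(h\xi)=A-hA_1+O\bigl(h^2\xi(1+\xi)^CA\bigr),\qquad A_1=\sum_js_ja_j\xi^j=O\bigl(\xi(1+\xi)^CA\bigr).
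\end{equation}
Now let $\xi\le\log^4n$. For $x=h\xi$, the bracket in \eqref{eq:Wint} equals
\[
A(\xi s)-1+h\bigl[e_n\xi sA(\xi s)-A_1(\xi s)-2\xi s\bigr]+O\bigl(h^2s(1+\xi)^CA(\xi)\bigr).
\]
Both $A(\xi s)-1$ and the coefficient of $h$ are $O(s(1+\xi)^CA(\xi))$, so we may integrate termwise against $s^{\nu-1}$. We have
\[
\int_0^1s^{\nu-1}(A(\xi s)-1)\,ds=B(\xi),\qquad\int_0^1s^\nu A(\xi s)\,ds=A'(\xi).
\]
Expanding the remaining factors of \eqref{eq:Wint} in $h$, and dividing by $(1+h\xi)g(h\xi)^2$, we obtain
\[
H(h\xi)=\frac{1+\nu B}{A^2}+h\,\frac{V+(-1)^n\nu\xi A'}{A^2}+O\Bigl(\frac{h^2(1+\xi)^C}{A}\Bigr).
\]
Here $V=V(\xi)$ is independent of $n$, and $|V|\le C(1+\xi)^CA$.

Substitute $x=h\xi$ in \eqref{eq:exact}. By Lemma \ref{lem:b}(b), the range $\xi>\log^4n$ contributes less than any power of $1/n$. By \eqref{eq:A}, the same is true of the corresponding integrals of the terms just displayed. This proves \eqref{eq:pow} with $\Psi_1=\int_0^\infty\xi^qVA^{-2}d\xi$ and $\Psi_2=\nu\int_0^\infty\xi^{q+1}A'A^{-2}d\xi$. Integration by parts gives the stated form of $\Psi_2$.
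\end{proof}

The next theorem shows that the leading constant changes sign exactly once.

\begin{thm}\label{thm:zero}
For each $q\ge1$, the function $\Psi(\cdot,q)$ has exactly one zero $\lambda^*(q)$ in $(-1/2,\infty)$, and $\partial_\lambda\Psi>0$ there. The function $\lambda^*$ is strictly increasing, and
\[
\max\Bigl\{\frac16,\ \frac12-\frac4{(q+1)^2}\Bigr\}<\lambda^*(q)<\frac12.
\]
\end{thm}
\begin{proof}
If $b\ge1$, then $\nu\ge0$ and $\Psi>0$. So let $0<b<1$. Write $\av{\cdot}$ for the mean with respect to the probability density proportional to $\xi^qA^{-2}$, and put
\[
Z=\av B,\qquad a=\frac{q+1}2\ge1,\qquad\vartheta=\xi\frac d{d\xi},\qquad r=\frac{\vartheta A}A.
\]
Then $\Psi$ is a positive multiple of $1-(1-b)Z$. The equation for $A$ becomes $\vartheta r+r^2+\nu r=\xi$, and \eqref{eq:A} gives $r\le\xi/b$. Integration by parts, justified by \eqref{eq:A}, gives
\begin{equation}\label{eq:parts}
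\av r=a,\qquad\av{\vartheta r}=2\bigl(\av{r^2}-a^2\bigr),\qquad\av{\vartheta B}=2\av{rB}-2aZ.
\end{equation}

\emph{Step 1: Existence.} We have $B>\xi/b^2\ge r/b$, so $Z>a/b$. For $b\le1/2$ this gives $(1-b)Z>1$, that is, $\Psi<0$. Hence a zero exists, and every zero has $1/2<b<1$. We assume this range from now on.

\emph{Step 2: Location.} The function $\chi=\vartheta r/r=\xi/r-r-\nu$ satisfies $\chi(0+)=1$ and
\[
\vartheta\chi=(\chi+\nu)(1-\chi)+r(1-2\chi).
\]
At a first point where $\chi=1/2$ we would have $\vartheta\chi=\lambda/2>0$, which is impossible. Thus $\vartheta r>r/2$; this is the familiar monotonicity of the Bessel ratio $I_{\nu+1}/I_\nu$. By \eqref{eq:parts},
\[
\av\xi=\tfrac32\av{\vartheta r}+a^2+\nu a\ge a\bigl(a+b-\tfrac14\bigr).
\]
At a zero of $\Psi$ we have $Z=1/(1-b)$, and $b^2Z>\av\xi$. Therefore
\begin{equation}\label{eq:loc}
\frac{b^2}{1-b}>a\bigl(a+b-\tfrac14\bigr)\ge ab\bigl(a+\tfrac34\bigr).
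\end{equation}
It follows that $1-b<a^{-2}$. It also follows that $b>2/3$, since otherwise $b^2/(1-b)\le2b<b+3/4$. These are the stated bounds on $\lambda^*$.

\emph{Step 3: Uniqueness.} Substitute $\xi=bu$, and let $\partial_b$ denote differentiation at fixed $u$. The coefficient of $u^j$ in $A$ has logarithmic $b$-derivative $\sum_{k<j}(b^{-1}-(b+k)^{-1})$, which is nondecreasing in $j$. By the ratio rule, $\partial_b\log A$ is nondecreasing in $u$. Since $B$ is increasing in $u$,
\[
\frac{dZ}{db}=\av{\partial_bB}-2\operatorname{Cov}(B,\partial_b\log A)\le\av{\partial_bB}.
\]
The coefficient of $u^j$ in $B$ has logarithmic $b$-derivative
\[
\frac{j-1}b-\sum_{k=1}^{j-1}\frac1{b+k}-\frac1{b+j-1}\le\frac{j-1}b-1,
\]
because each of the $j$ subtracted terms is at least $1/j$. Hence
\begin{equation}\label{eq:dZ}
\frac{dZ}{db}\le\frac{\av{\vartheta B}-Z}b-Z.
\end{equation}
The ratios of the coefficients of $B+1/b$ to those of $A$ are $\frac1b,\frac1b,\frac1{b+1},\frac1{b+2},\dots$. By the ratio rule, $(B+1/b)/A$ is nonincreasing, that is, $\vartheta B\le r(B+1/b)$. Together with \eqref{eq:parts}, this gives $\av{\vartheta B}\le2a(Z+1/b)$.

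At a zero of $\Psi$ we have $Z+1/b=Z/b$. There, \eqref{eq:dZ}, \eqref{eq:loc} and $b>1/2$ give
\[
b^2\frac d{db}\log\bigl((1-b)Z\bigr)\le2a-\frac b{1-b}-b^2<2a-a\bigl(a+\tfrac34\bigr)-\tfrac14=-(a-1)\bigl(a-\tfrac14\bigr)\le0.
\]
So $\partial_\lambda\Psi>0$ at every zero, and there can be only one.

\emph{Step 4: Monotonicity.} We have $\partial_qZ=\operatorname{Cov}(B,\log\xi)>0$. For $q'>q$ it follows that $\Psi(\lambda^*(q),q')<0$, and hence $\lambda^*(q')>\lambda^*(q)$.
\end{proof}

\section{Error and Convergence Analysis}\label{sec:ECA}
We call the parameters \emph{resolved} if
\begin{equation}\label{eq:res}
M_pL\Omega\le\sigma n-n^{1/3}\log^2n.
\end{equation}
The following theorem is our replacement for \cite[Theorem 5.2]{E1}. Its constants are independent of $N$, $L$ and $T$.

\begin{thm}\label{thm:main}
Fix an integer $J\ge0$. For large $n$, all $\lambda\in\Lambda$ and all real $\kappa$ with $M_p|\kappa|\le\sigma n-n^{1/3}\log^2n$,
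\begin{equation}\label{eq:scalar}
\Bigl|\RR_n(\kappa)-\sum_{k=1}^J\frac{(-\ii\kappa)^k}{k!}\epsilon_n(kp)\Bigr|\le C|\kappa|^{J+1}n^{-2(J+1)p-2}.
\end{equation}
Consequently, under Condition \eqref{eq:res},
\begin{equation}\label{eq:matrix}
\Bigl\|\EE-\sum_{k=1}^J\frac{(-L)^k}{k!}\epsilon_n(kp)\,\DD^{(m+k)}\Bigr\|\le CL^{J+1}\Omega^{m+J+1}n^{-2(J+1)p-2}.
\end{equation}
If $p\notin\ZZ$ and $\lambda\ne\lambda^*(p)$ is fixed, then $\Theta(\lambda,p)\ne0$ and, uniformly under Condition \eqref{eq:res},
\begin{equation}\label{eq:law}
\|\EE\|=|\Theta(\lambda,p)|\,L\,\|\DD^{(m+1)}\|\,n^{-2p-2}\bigl(1+O(1/n)\bigr).
\end{equation}
\end{thm}
\begin{proof}
Put $S(\theta)=z^p=\sin^{2p}(\theta/2)$. The derivative $S'=p\sin^{2p-1}(\theta/2)\cos(\theta/2)$ is continuous on the closed strip $0\le\phi\le\pi$ and nonnegative on $[0,\pi]$. On this interval it attains its maximum $M_p$ only at the point $\theta_0\in(\pi/2,\pi)$ with $\sin^2(\theta_0/2)=1-1/(2p)$. Moreover, $S'''(\theta_0)=-pM_p$.

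For $\phi$ near $\theta_0$, analyticity gives $\Im S=\tau S'(\phi)+O(|\tau|^3)$. For all $\phi$, uniform continuity gives
\begin{equation}\label{eq:ImS0}
\Im S=\tau\bigl(S'(\phi)+o(1)\bigr)\qquad\text{uniformly as }\tau\to0.
\end{equation}
Hence, for small $|\tau|$ and all $\phi\in[0,\pi]$,
\begin{equation}\label{eq:ImS}
|\Im S(\phi+\ii\tau)|\le|\tau|\bigl(M_p-c(\phi-\theta_0)^2\bigr)+C|\tau|^3.
\end{equation}

Apply \eqref{eq:contour} on the ellipse with parameter $\tau_n=n^{-1/3}$ to
\[
f(z)=e^{-\ii\kappa z^p}-\sum_{k=0}^J\frac{(-\ii\kappa z^p)^k}{k!}.
\]
Taylor's formula gives $|f(z)|\le|\kappa|^{J+1}|z|^qe^{|\kappa\Im z^p|}$ with $q=(J+1)p$. By Lemma \ref{lem:b}(a) and \eqref{eq:ImS}, the ellipse contributes at most
\[
|\kappa|^{J+1}n^C\exp\bigl(-(\sigma n-M_p|\kappa|)\tau_n+Cn\tau_n^3\bigr)\le C|\kappa|^{J+1}n^Ce^{-\log^2n}.
\]
On the cut we have $\tau(x)\le\tau_n$, so $|\kappa|x^p\le Cn\tau(x)^2\le n\tau(x)/4$ for large $n$. By \eqref{eq:exact} and Lemma \ref{lem:b}(b), the cut contributes at most
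\begin{equation}\label{eq:cut}
C|\kappa|^{J+1}\int_0^\infty x^q\int_x^\infty e^{-n\tau(s)/4}\frac{ds}s\,dx
=\frac{C|\kappa|^{J+1}}{q+1}\int_0^\infty s^qe^{-n\tau(s)/4}ds\le C|\kappa|^{J+1}n^{-2q-2}.
\end{equation}
This estimate for the cut uses only $|\kappa|=O(n)$. We have proved \eqref{eq:scalar}, and \eqref{eq:matrix} follows from \eqref{eq:eig}.

For \eqref{eq:law}, take $J=1$ and apply Theorems \ref{thm:pow} and \ref{thm:zero}. The remainder in \eqref{eq:matrix}, relative to the leading term, is $O(L\Omega n^{-2p})=O(1/n)$.
\end{proof}

\begin{rem}
Let $0<\alpha<1$, and suppose that the assumptions of \eqref{eq:law} hold. Since $\mathcal F_j''(t_j)=-\pi^2(N^2+2)/(3T^2)$, each diagonal entry of $\EE$ equals
\[
\Theta(\lambda,p)\,\frac{\pi^2(N^2+2)L}{3T^2}\,n^{-2p-2}\bigl(1+O(1/n)\bigr).
\]
The entrywise error is thus algebraic in $n$ as well. In the resolved range it is linear in $L$ and quadratic in $N$, whereas the bound of \cite{E1} contains $(NL)^n$.
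\end{rem}

The next theorem shows what happens once $M_pL\Omega$ reaches $\sigma n$. The factor of two that separates the Legendre rule from the others is of the kind discussed in \cite{Tref,WT} for Gauss, Clenshaw--Curtis and Fej\'er quadrature.

\begin{thm}\label{thm:sharp}
Fix $\alpha$, $\lambda$, $L$ and $T$. Put $\ell_n=n^{\lambda-2}$ if $\lambda\ne1/2$, and $\ell_n=1$ if $\lambda=1/2$. There are $c>0$ and $n_0$, depending on these four parameters, such that
\[
\|\EE\|\ge c\,n^{m-1/3}\ell_n\qquad\text{whenever }n\ge n_0\text{ and }M_pL\Omega\ge\sigma n.
\]
\end{thm}
\begin{proof}
Let $k$ be the largest integer with $M_pL\omega_k<\sigma n$, and put $\kappa=L\omega_k$. Then $0<k<N/2$, $\omega_k\asymp n$ and $M_p\kappa=\sigma\rho+O(1)$. By \eqref{eq:eig}, it suffices to prove that $|\RR_n(\kappa)|\asymp n^{-1/3}\ell_n$.

\emph{Step 1: Localization.} Apply \eqref{eq:contour} on $\mathcal E_{\tau_n}$ to $e^{-\ii\kappa z^p}$. By \eqref{eq:cut} with $J=0$, the cut contributes $O(n^{-2p-1})$. This is $o(n^{-1/3}\ell_n)$, because $-2p-1<-3<\lambda-7/3$.

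Fix $\eta>0$ with $[\theta_0-\eta,\theta_0+\eta]\subset(\pi/2,\pi)$. By Lemma \ref{lem:b}(a), the integrand is $O(e^{-cn^{2/3}})$ on the lower half of the ellipse, where we use \eqref{eq:ImS0} and $S'\ge0$. It is equally small on the upper half for $|\phi-\theta_0|\ge\eta$, where we use \eqref{eq:ImS}. It remains to consider the arc $|\phi-\theta_0|\le\eta$, $\tau=\tau_n$.

\emph{Step 2: The kernel on the arc.} By \eqref{eq:ode}, the function $u(\theta)=G(z)\sin^\lambda\theta$ solves
\[
u''+\rho^2u=-\lambda(1-\lambda)u/\sin^2\theta.
\]
For $n=2j$ we have $G'(\frac12)=0$ and $|G(\frac12)|=(\frac12)_j/(b)_j$. For $n=2j+1$ we have $G(\frac12)=0$ and $|G'(\frac12)|=2(\frac32)_j/(b)_j$. Thus the solution of $u_0''+\rho^2u_0=0$ with the same data as $u$ at $\pi/2$ is $u_0=\gamma_n\cos(\rho\theta-\lambda\pi/2)$, with $|\gamma_n|\asymp n^{-\lambda}$.

Use variation of constants along the path from $\pi/2$ to $\phi$ and then to $\phi+\ii\tau$. Gronwall's inequality for $|u|e^{-\rho\tau}$ gives $u=u_0+O(|\gamma_n|e^{\rho\tau}/n)$. Hence we have the Darboux-type formula
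\begin{equation}\label{eq:Darboux}
u=\tfrac12\gamma_ne^{-\ii(\rho\theta-\lambda\pi/2)}\bigl(1+O(1/n)\bigr)\qquad(|\phi-\theta_0|\le\eta,\ \tau_n\le\tau\le1).
\end{equation}
If $\lambda\ne1/2$, Lemma \ref{lem:b}(d) now gives, on the arc,
\[
K=\frac{2F(z)\sin^\lambda\theta}{\mu\gamma_n}\,e^{\ii(\rho\theta-\lambda\pi/2)}(1+o(1)).
\]
If $\lambda=1/2$, then $W=1$ and $dK/d\theta=2/u^2$. Integrate this vertically from $\phi+\ii$, where $K=O(n^Ce^{-2n})$. By \eqref{eq:Darboux},
\[
K=\frac4{\ii\rho\gamma_n^2}\,e^{2\ii(\rho\theta-\pi/4)}(1+o(1)).
\]
In both cases, uniformly on the arc,
\[
K\,\frac{dz}{d\theta}=k_n\,\psi(\theta)\,e^{\ii\sigma\rho\theta}(1+o(1)),\qquad|k_n|\asymp\ell_n.
\]
Here $k_n$ is independent of $\theta$. The function $\psi$ is continuous, depends on $n$ only through its parity, and has $\psi(\theta_0)\ne0$.

\emph{Step 3: The Airy limit.} Put $\theta=\theta_0+n^{-1/3}(s+\ii)$ with $s$ real. For fixed $s$,
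\[
\sigma\rho\theta-\kappa S(\theta)=\sigma\rho\theta_0-\kappa S(\theta_0)+\frac{\sigma p}6(s+\ii)^3+o(1).
\]
By \eqref{eq:ImS}, $|e^{\ii\sigma\rho\theta-\ii\kappa S(\theta)}|\le Ce^{-cs^2}$ on the arc. Dominated convergence shows that the integral over the arc has modulus asymptotic to
\[
n^{-1/3}|k_n\psi(\theta_0)|\,\Bigl|\int_{-\infty}^\infty e^{\ii\sigma p(s+\ii)^3/6}ds\Bigr|
=2\pi\,n^{-1/3}|k_n\psi(\theta_0)|\,(\sigma p/2)^{-1/3}\operatorname{Ai}(0).
\]
Since $\operatorname{Ai}(0)\ne0$, the proof is complete.
\end{proof}

Two consequences are worth noting.
\begin{enumerate}[label=(\roman*)]
\item For fixed $L$ and $T$, Theorem \ref{thm:main} gives $\|\EE\|=O(n^{m-1-2p})$ throughout the resolved range. The lower bound of Theorem \ref{thm:sharp} exceeds this by a factor of order at least $n^{2p+\lambda-4/3}$, which tends to infinity. Hence \eqref{eq:matrix} with $J=0$ fails at the first $N$ with $M_pL\Omega\ge\sigma n$, and \eqref{eq:res} is sharp to within $O(n^{1/3}\log^2n)$ nodes.
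\item The benchmark in \cite{E1} has $N=12$, $L=30$, $T=4.431736$ and $\lambda=0$. The threshold $M_pL\Omega$ is about $166$ for $\alpha=1/2$ and about $1100$ for $\alpha=0.99$. The value $N_G=40$ used there for $\alpha=0.99$ is far below it.
\end{enumerate}

When $p$ is an integer, every term of the sum in \eqref{eq:matrix} vanishes for large $n$. The following theorem gives the rate in that case.

\begin{thm}\label{thm:int}
Suppose that $p\in\ZZ$, and fix $\lambda>-1/2$ and $\kappa>0$. Then
\[
|\RR_n(\kappa)|^{1/(\sigma n)}\sim\frac14\Bigl(\frac{ep\kappa}{\sigma n}\Bigr)^{1/p}\qquad(n\to\infty).
\]
In particular, $\log\|\EE\|=-(\sigma/p)\,n\log n+O(n)$ for fixed $N$, $L$ and $T$.
\end{thm}
\begin{proof}
The integrand is entire, so there is no cut term in \eqref{eq:contour}. Put
\[
z=\frac{(\zeta+1)^2}{4\zeta},\qquad\zeta=\zeta_0e^v,\qquad\zeta_0=4\Bigl(\frac{\sigma n}{p\kappa}\Bigr)^{1/p}e^{\ii\pi/(2p)},\qquad\varepsilon=\frac1{\zeta_0}.
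\]
Then $\cos n\theta=(-1)^n(\zeta^n+\zeta^{-n})/2$. Use Lemma \ref{lem:b}(c), together with Lemma \ref{lem:b}(d) if $\lambda\ne1/2$, and with \eqref{eq:KG} and $\int_0^1G^2=1/(2n+1)$ if $\lambda=1/2$. Uniformly for bounded $v$, we obtain
\begin{gather*}
K(z)e^{-\ii\kappa z^p}\frac{dz}{dv}=k_n\,\zeta_0^{-\sigma n}e^{-\delta_nv}e^{\sigma n\Phi_\varepsilon(v)}(1+o(1)),\\
\Phi_\varepsilon(v)=\frac1pe^{pv}(1+\varepsilon e^{-v})^{2p}-v.
\end{gather*}
Here $\log|k_n|=O(\log n)$. Also, $\delta_n=1$ if $\lambda\ne1/2$ and $n$ is odd, and $\delta_n=0$ otherwise.

We integrate from $v=-\ii\pi/p$ to $v=\ii(2\pi-\pi/p)$. On this segment, $\Re\Phi_0=p^{-1}\cos(p\Im v)$ is largest exactly at the points $v_j=2\pi\ii j/p$, $0\le j<p$. At these points $\Phi_0'=0$ and $\Phi_0''=p$. For small $\varepsilon$, the function $\Phi_\varepsilon$ has critical points $v_j+O(|\varepsilon|)$, at which
\[
\Re\Phi_\varepsilon=\frac1p+2|\varepsilon|\cos\frac{(4j+1)\pi}{2p}+O(|\varepsilon|^2).
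\]
Move the path by $O(|\varepsilon|)$, keeping its ends fixed, so that it runs vertically through each critical point on a piece of fixed length. By Laplace's method, each such piece contributes a term of modulus $\asymp|k_n\zeta_0^{-\sigma n}|\,n^{-1/2}e^{\sigma n\Re\Phi_\varepsilon}$, with $\Phi_\varepsilon$ evaluated at the critical point. The rest of the path contributes exponentially less.

The cosine is strictly largest for $j=0$, and $n|\varepsilon|\to\infty$ because $p\ge2$. So the term $j=0$ dominates, and $|\RR_n(\kappa)|=|\zeta_0|^{-\sigma n}e^{\sigma n/p+o(n)}$. This is the first assertion. The second follows from \eqref{eq:eig} and $\RR_n(-\kappa)=\overline{\RR_n(\kappa)}$.
\end{proof}

\section{The FGPS Method with the Optimal Index}\label{sec:opt}
In this section $p\notin\ZZ$. We put $d=2$ if $2p\notin\ZZ$, and $d=3$ otherwise. Thus $dp\notin\ZZ$. We propose to run the FGPS method with an index that solves the scalar equation
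\begin{equation}\label{eq:tune}
\sum_{j=1}^nw_j(\lambda)\,y_j(\lambda)^p=\frac1{p+1},\qquad\frac16<\lambda<\frac12.
\end{equation}
This equation involves only $n$ and $\alpha$. It can be solved beforehand by bisection, and the rest of the method is unchanged. The next theorem shows that the resulting order cannot be improved within the family.

\begin{thm}\label{thm:opt}
Let $p\notin\ZZ$ and $\lambda^*=\lambda^*(p)$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda=\lambda^*$ and $N$, $L$, $T$ are fixed, then $0<\limsup_{n\to\infty}n^{2p+4}\|\EE\|<\infty$.
\item For large $n$, Eq.\ \eqref{eq:tune} has a solution $\lambda_n$, and any choice of solutions satisfies $\lambda_n=\lambda^*+O(n^{-2})$. We have $\Theta(\lambda^*,dp)\ne0$. For $\lambda=\lambda_n$, uniformly under Condition \eqref{eq:res},
\[
\|\EE\|=\frac{|\Theta(\lambda^*,dp)|}{d!}\,L^d\,\|\DD^{(m+d)}\|\,n^{-2dp-2}\bigl(1+O(1/n)\bigr).
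\]
\item For large $n$, every $\lambda\in\Lambda$ and all resolved parameters with $N\ge6$,
\[
\|\EE\|\ge c\,L^d\,\Omega^{m+d}\,n^{-2dp-2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) Use \eqref{eq:matrix} with $J=1$. The remainder is $O(n^{-4p-2})=o(n^{-2p-4})$. In \eqref{eq:pow} we have $\Psi(\lambda^*,p)=0$, and $\Psi_2\ne0$ because $\lambda^*\ne1/2$. At least one of $\Psi_1\pm\Psi_2$ is therefore nonzero, which proves (i).

(ii) Eq.\ \eqref{eq:tune} says that $\epsilon_n(p)=0$. By Theorems \ref{thm:pow} and \ref{thm:zero}, $\epsilon_n(p)$ has opposite signs at $\lambda=1/6$ and $\lambda=1/2$ for large $n$. It is continuous in $\lambda$, so a solution exists. At any solution, \eqref{eq:pow} gives $\Psi(\lambda_n,p)=O(n^{-2})$. Since the zero $\lambda^*$ is unique and simple, $\lambda_n=\lambda^*+O(n^{-2})$.

Strict monotonicity gives $\lambda^*(dp)\ne\lambda^*(p)$, so $\Theta(\lambda^*,dp)\ne0$. If $d=3$, then $2p$ is an integer and $\epsilon_n(2p)=0$ for $n>2p$. Thus only the term $k=d$ survives in \eqref{eq:matrix} with $J=d$. By \eqref{eq:pow}, it has the stated size. The remainder is smaller by a factor $O(L\Omega n^{-2p})=O(1/n)$.

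(iii) Take $k=\lfloor(N-2)/4\rfloor$, so that $N/8\le k$ and $2k<N/2$. Put
\[
\kappa=L\omega_k,\qquad\delta=\kappa n^{-2p}=O(1/n),\qquad X=-\ii\kappa\,\epsilon_n(p),\qquad Y=\frac{(-\ii\kappa)^d}{d!}\,\epsilon_n(dp).
\]
By \eqref{eq:scalar} with $J=d$,
\[
\RR_n(\kappa)=X+Y+O(n^{-2}\delta^{d+1}),\qquad\RR_n(2\kappa)=2X+2^dY+O(n^{-2}\delta^{d+1}).
\]
Since $2^d\ne2$, it follows that
\[
|\RR_n(\kappa)|+|\RR_n(2\kappa)|\ge c(|X|+|Y|)-Cn^{-2}\delta^{d+1}.
\]
The functions $\Theta(\cdot,p)$ and $\Theta(\cdot,dp)$ have no common zero. Theorem \ref{thm:pow}, the compactness of $\Lambda$ and $\delta\le1$ therefore give
\[
|X|+|Y|\ge\frac{n^{-2}\delta^d}{d!}\bigl(n^{2p+2}|\epsilon_n(p)|+n^{2dp+2}|\epsilon_n(dp)|\bigr)\ge cn^{-2}\delta^d.
\]
The claim follows from \eqref{eq:eig}, because $\omega_k\ge\Omega/4$.
\end{proof}

Condition \eqref{eq:res} concerns the whole matrix. For a given smooth function, the next corollary shows that no relation between $N$ and $n$ is needed. It uses the fact that the weights $w_j$ are nonnegative for $0\le\lambda\le2$ \cite{AF,Sz}.

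\begin{cor}\label{cor}
Let $p\notin\ZZ$. Put $\gamma=2p+2$ if $\lambda\in[0,2]$ is arbitrary, $\gamma=2p+4$ if $\lambda=\lambda^*(p)$, and $\gamma=2dp+2$ if $\lambda=\lambda_n$. Let $f=\sum_k\hat f_ke^{\ii\omega_kt}$, where $\sum_k|k|^{m+\gamma}|\hat f_k|<\infty$. For large $n$ and all $N$, $L$, $T$,
\[
\max_l\bigl|(D_L^\alpha f-D_{N,n}^\alpha f)(t_l)\bigr|\le2\beta\sum_{|k|\ge N/2}|\omega_k|^m|\hat f_k|+C\beta n^{-\gamma}\sum_k|\omega_k|^m(1+L|\omega_k|)^\gamma|\hat f_k|.
\]
\end{cor}
\begin{proof}
We first show that $|\RR_n(\kappa)|\le Cn^{-\gamma}(1+|\kappa|)^\gamma$ for all real $\kappa$. If $M_p|\kappa|\le n/2$, this follows from \eqref{eq:pow} and \eqref{eq:scalar}, with $J=0$, $1$ and $d-1$ in the three cases. Otherwise it follows from $|\RR_n(\kappa)|\le2$, which holds because the weights are nonnegative and sum to one.

A mode $e^{\ii\omega_kt}$ with $|k|<N/2$ has error of modulus $\beta|\omega_k|^m|\RR_n(L\omega_k)|$. If $|k|\ge N/2$, its interpolant is $\cos\Omega t$ or a mode of lower frequency. The exact and approximate FDs are then both bounded by $\beta|\omega_k|^m$. Summation over $k$ completes the proof.
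\end{proof}

\begin{rem}
For $f(t)=\sin t$ and $T=2\pi$, the function $D_{N,n}^\alpha f$ does not depend on $N\ge4$. The growth of the error with $N$ that is observed for this function in \cite{E1} therefore cannot come from truncation.
\end{rem}

\section{An Exactly Solvable PFOCP}\label{sec:ex}
We now show that the quadrature error can determine the error of the computed optimal control. Let $0<\alpha<1$, and consider the problem
\[
\min\ \frac1T\int_0^T\bigl[(x(t)-\cos\omega_1t)^2+u(t)^2\bigr]dt\qquad\text{subject to}\qquad D_L^\alpha x=u,
\]
over real $T$-periodic pairs $(x,u)$ with $x\in C^1$. Put $s=\ii\beta\omega_1\int_0^1e^{-\ii L\omega_1y^p}dy$. By Parseval's identity the Fourier modes decouple, and the unique solution is
\[
x^*(t)=\frac{\cos\omega_1t}{1+|s|^2},\qquad u^*(t)=\frac{\Re(se^{\ii\omega_1t})}{1+|s|^2}.
\]
The FGPS method replaces the integral by the mean over the mesh and collocates the constraint with $D_{N,n}^\alpha$. By the discrete Parseval identity, its solution $(\tilde x^*,\tilde u^*)$ is given by the same formulas, with $s$ replaced by $s-\ii\beta\omega_1\RR_n(L\omega_1)$.

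The map $s\mapsto(1,s)/(1+|s|^2)$ is smooth and has a smooth left inverse, namely the ratio of its components. Hence, for fixed $L$ and $T$ and every $N\ge4$,
\[
\|x^*-\tilde x^*\|_\infty+\|u^*-\tilde u^*\|_\infty\asymp|\RR_n(L\omega_1)|\qquad(n\to\infty).
\]
For integer $p$, Theorem \ref{thm:int} gives the rate. For non-integer $p$, Eq.\ \eqref{eq:scalar} gives the orders of Theorems \ref{thm:main} and \ref{thm:opt}. Table \ref{tab} lists some of them.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$&$p$&fixed $\lambda\ne\lambda^*$&$\lambda=\lambda^*$&$\lambda=\lambda_n$\\
\midrule
$0.1$&$10/9$&$38/9$&$56/9$&$58/9$\\
$0.3$&$10/7$&$34/7$&$48/7$&$54/7$\\
$1/3$&$3/2$&$5$&$7$&$11$\\
$0.7$&$10/3$&$26/3$&$32/3$&$46/3$\\
\bottomrule
\end{tabular}
\caption{Proved orders of convergence in $n$ of the optimal state and control pair. The third column includes the Chebyshev and Legendre rules. The order for $\lambda^*$ is exact along at least one parity of $n$.}
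\label{tab}
\end{table}

\section{Conclusion}\label{sec:C}
For fixed $\lambda$, $N$, $L$ and $T$, the FGPSQ converges at least exponentially if and only if $p=1/(\lceil\alpha\rceil-\alpha)$ is an integer. Otherwise its order is $2p+2$ for all fixed indices but one, and that one gives $2p+4$. Solving one scalar equation for the index raises the order to $4p+2$, or to $6p+2$ if $2p$ is an integer. No indices from a compact subset of $(-1/2,\infty)$ improve on this order when $N\ge6$. The error expansion is uniform in $N$ and $L$ almost up to the threshold $\sigma n=\pi M_pNL/T$, and it fails there.

The optimality concerns the FGPSQ family only. One may instead drop the substitution and absorb the singular kernel into a Gauss--Jacobi weight, as in \cite{JBTV}, which avoids the endpoint singularity altogether.

\section{Future Work}\label{sec:FW}
Our results are asymptotic. We have not made the lower bounds on $n$ explicit, and the constants are not claimed to be uniform in $\alpha$. Estimates that remain uniform as $p\to\infty$ would be useful, as would an analysis of rounding errors. We have not treated indices that tend to $-1/2$ or to infinity with $n$. It also remains to carry the rates over to nonlinear PFOCPs with inequality constraints, which requires a stability analysis of the discrete optimality system.

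\begin{thebibliography}{99}
\bibitem{Tav} M.~S. Tavazoei, A note on fractional-order derivatives of periodic functions, Automatica 46 (2010) 945--948.
\bibitem{Bou} S. Bourafa, M.-S. Abdelouahab, R. Lozi, On periodic solutions of fractional-order differential systems with a fixed length of sliding memory, J. Innov. Appl. Math. Comput. Sci. 1 (2021) 64--78.
\bibitem{E1} K.~T. Elgindy, Fourier-Gegenbauer pseudospectral method for solving periodic fractional optimal control problems, arXiv:2304.04454 (2023).
\bibitem{E2} K.~T. Elgindy, Fourier-Gegenbauer pseudospectral method for solving periodic higher-order fractional optimal control problems, arXiv:2305.00458 (2023).
\bibitem{E3} K.~T. Elgindy, Fourier-Gegenbauer pseudospectral method for solving time-dependent one-dimensional fractional partial differential equations with variable coefficients and periodic solutions, arXiv:2304.14061 (2023).
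\bibitem{E4} K.~T. Elgindy, The numerical approximation of Caputo fractional derivative of higher orders using a shifted Gegenbauer pseudospectral method, arXiv:2501.17956 (2025).
\bibitem{E5} K.~T. Elgindy, Super-exponential approximation of the Riemann-Liouville fractional integral via Gegenbauer-based fractional approximation methods, arXiv:2504.09526 (2025).
\bibitem{Rab} P. Rabinowitz, Rates of convergence of Gauss, Lobatto, and Radau integration rules for singular integrands, Math. Comp. 47 (1986) 625--638.
\bibitem{Kutz} M. K\"utz, Asymptotic error bounds for a class of interpolatory quadratures, SIAM J. Numer. Anal. 21 (1984) 167--175.
\bibitem{CMM} G. Criscuolo, G. Mastroianni, G. Monegato, Convergence properties of a class of product formulas for weakly singular integral equations, Math. Comp. 55 (1990) 213--230.
\bibitem{Ver} P. Verlinden, Acceleration of Gauss--Legendre quadrature for an integrand with an endpoint singularity, J. Comput. Appl. Math. 77 (1997) 277--287.
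\bibitem{Sidi1} A. Sidi, Asymptotic expansions of Gauss--Legendre quadrature rules for integrals with endpoint singularities, Math. Comp. 78 (2009) 241--253.
\bibitem{Wang} H. Wang, Convergence rate and acceleration of Clenshaw--Curtis quadrature for functions with endpoint singularities, arXiv:1401.0638 (2014).
\bibitem{Sidi2} A. Sidi, Variable transformations and Gauss--Legendre quadrature for integrals with endpoint singularities, Math. Comp. 78 (2009) 1593--1612.
\bibitem{ES} K.~T. Elgindy, K.~A. Smith-Miles, Optimal Gegenbauer quadrature over arbitrary integration nodes, J. Comput. Appl. Math. 242 (2013) 82--106.
\bibitem{DE} J.~D. Donaldson, D. Elliott, A unified approach to quadrature rules with asymptotic estimates of their remainders, SIAM J. Numer. Anal. 9 (1972) 573--602.
\bibitem{BK} M. Biernacki, J. Krzy\.z, On the monotonity of certain functionals in the theory of analytic functions, Ann. Univ. Mariae Curie-Sk\l odowska Sect. A 9 (1955) 135--147.
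\bibitem{Sz} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.
\bibitem{Tref} L.~N. Trefethen, Is Gauss quadrature better than Clenshaw--Curtis?, SIAM Rev. 50 (2008) 67--87.
\bibitem{WT} J.~A.~C. Weideman, L.~N. Trefethen, The kink phenomenon in Fej\'er and Clenshaw--Curtis quadrature, Numer. Math. 107 (2007) 707--727.
\bibitem{AF} R. Askey, J. Fitch, Positivity of the Cotes numbers for some ultraspherical abscissas, SIAM J. Numer. Anal. 5 (1968) 199--201.
\bibitem{JBTV} S. Jahanshahi, E. Babolian, D.~F.~M. Torres, A. Vahidi, A fractional Gauss--Jacobi quadrature rule for approximating fractional integrals and derivatives, arXiv:1704.05690 (2017).
\end{thebibliography}
\end{document}
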